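# A NECESSARY AND SUFFICIENT CONDITION FOR WORST-CASE LINEAR CONVERGENCE OF THE SUN–LIU CONJUGATE GRADIENT METHOD AT AN ISOLATED MINIMIZER OF AN ANALYTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conjugate gradient method of Sun and Liu with the Goldstein line search, on a bounded level set containing one stationary point. The method converges linearly whenever the gradient agrees, to leading order at the minimizer, with that of a positive definite homogeneous $C^1$ function of any degree $p>1$. Convexity, a Lipschitz gradient and quadratic growth are not needed. For functions analytic near the minimizer we prove the converse. The worst-case error, over starting points and admissible steps, decays linearly if and only if the first nonconstant Taylor term is positive definite. Otherwise it is bounded below by a power of $1/k$. If the function is also convex, a single sequence of iterates is then sublinear, and we give explicit upper and lower exponents, which coincide when the Hessian at the minimizer is nonzero.

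*Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Conjugate gradient method, Goldstein line search, degenerate minimizer, linear convergence rate.

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{0.1}$$

where $f$ has a continuous gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{0.2}$$

Sun and Liu [1] proposed the parameter

$$\beta_k=\frac{\|g_k\|}{t\|d_{k-1}\|},\qquad t>1, \tag{0.3}$$

and combined it with the Goldstein line search [2], which accepts any $\alpha_k>0$ with

$$\mu_2\alpha_kg_k^\top d_k\le f(x_k+\alpha_kd_k)-f_k\le\mu_1\alpha_kg_k^\top d_k,\qquad 0<\mu_1<\mu_2<1. \tag{0.4}$$

Their main result [1, Theorem 3.2] is R-linear convergence when $f$ is uniformly convex and $C^2$, and $\mu_1<1/2$.

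For descent methods on functions with a Lipschitz gradient, uniform convexity can be replaced by the Polyak–Łojasiewicz (PL) inequality [3, 4]. For smooth uniformly convex functions and exact line searches, de Klerk, Glineur and Taylor [5] found the tight rate for gradients with relative error, and Das Gupta et al. [6] bounded the rates of classical conjugate gradient methods. Neumaier, Kimiaei and Azmi [7] gave a linearly convergent conjugate gradient method with a Goldstein-type search. These linear rates all involve quadratic growth. So do the converse theorems for gradient descent with a fixed step [8, 9]. For a convex analytic function whose slowest growth has order $P>2$, the usual Łojasiewicz analysis [10, 11] gives only $\|x_k-x^*\|=O(k^{-1/(P-2)})$.

Adaptive steps can do better. Linear rates without quadratic growth are known, under suitable smoothness and gradient inequalities, for rescaled and normalized gradient steps [12, 13], Polyak steps [14], generalized descent methods [15], and the Armijo search with large trial steps [16]. Davis, Drusvyatskiy and Jiang [17] obtained a nearly linear rate under fourth-order growth by interlacing short steps with Polyak steps; see also [18]. These works give sufficient conditions. At exactly which minimizers does the Goldstein line search guarantee linear convergence?

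We answer this question for isolated minimizers of analytic functions, without changing the method and for all $t,\mu_1,\mu_2$. Theorem 3.1 extends the theorem of Sun and Liu to $C^1$ functions with a positive definite homogeneous leading term. Theorem 3.5 shows that, for analytic functions, this condition is necessary for a worst-case linear rate. Theorem 3.7 gives explicit sublinear rates when the condition fails and $f$ is also convex. If the fastest growth has order $p$, its upper bound multiplies the Łojasiewicz rate exponent by $p/2$.

The upper bounds use the idea, present in [12–16], of comparing local smoothness with the size of the gradient. The main new ingredient is Lemma 3.3, which selects Goldstein steps that keep crossing a narrow valley. Such zigzagging is known for steepest descent on quadratics [19] and on a piecewise linear model [20]. To our knowledge, the characterization is new even for steepest descent.

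Section 1 states the algorithm and two step estimates. Section 2 treats global convergence, and Section 3 proves the main results. Examples and conclusions follow in Sections 4 and 5.

## 1. Algorithm

Fix $f_0>\inf f$ and let $L_0=\{x: f(x)\le f_0\}$. The following assumption is always in force.

(H1): $f\in C^1(R^n)$, and $L_0$ is bounded and contains exactly one stationary point $x^*$.

Thus $x^*$ is the unique minimizer. Put $\Delta=f-f(x^*)$ and $\Delta_k=\Delta(x_k)$. The sets $\{\Delta\le\ell\}$ shrink to $x^*$ as $\ell\downarrow0$. The next two assumptions are used only where stated.

(H2): There are $p>1$ and $Q\in C^1(R^n)$, positively homogeneous of degree $p$ and positive outside the origin, such that $g(x^*+v)=\nabla Q(v)+o(\|v\|^{p-1})$ as $v\to0$.

(H3): $f$ is real analytic in a neighborhood of $x^*$.

A uniformly convex $C^2$ function satisfies (H1), and satisfies (H2) with $p=2$.

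**Algorithm 1.1** ([1], with zero tolerance).

Step 1: Choose $x_1\in L_0$ and set $k=1$.

Step 2: If $g_k=0$, stop. Otherwise form $d_k$ by (0.2) and (0.3), and take any $\alpha_k>0$ satisfying (0.4).

Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

A *run* is any sequence produced in this way, continued as a constant sequence if the algorithm stops. The worst-case error is

$$E_k=\sup\{\|x_k-x^*\|:\ \{x_j\}\text{ is a run}\}.$$

We write

$$u_k=\frac{d_k}{\|d_k\|},\qquad s_k=\|x_{k+1}-x_k\|,\qquad c_t=\sqrt{1-t^{-2}},\qquad\theta=(1-\mu_2)c_t.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $f,f_0,t,\mu_1,\mu_2$ unless otherwise stated, and $A\asymp B$ means $cB\le A\le CB$. In the proofs we take $x^*=0$ and $f(x^*)=0$.

**Lemma 1.1.** *If $g_k\ne0$, then $0<\|d_k\|\le2\|g_k\|$, $-g_k^\top u_k\ge c_t\|g_k\|$, and*

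$$\Delta_k-\Delta_{k+1}\ge\mu_1c_t\|g_k\|s_k. \tag{1.1}$$

*Proof.* We have $\|d_k+g_k\|\le\|g_k\|/t$. This gives the bounds on $\|d_k\|$ and shows that $g_k^\top d_k<0$. It also shows that the sine of the angle between $d_k$ and $-g_k$ is at most $1/t$. The right inequality in (0.4) now gives (1.1). □

**Lemma 1.2.** *If $g_k\ne0$, there is a smallest $\bar s_k\in(0,s_k)$ such that*

$$\|g(x_k+\bar s_ku_k)-g_k\|=\theta\|g_k\|.$$

*Proof.* By the left inequality in (0.4) and the mean value theorem, some $s\in(0,s_k)$ satisfies

$$(g(x_k+su_k)-g_k)^\top u_k\ge-(1-\mu_2)g_k^\top u_k\ge\theta\|g_k\|.$$

The claim follows by continuity. □

**Remark 1.1.** Every proof in this paper remains valid with $1/t=0$, that is, for steepest descent with the Goldstein line search.

## 2. Global convergence

The first result is a form of [1, Theorem 2.4] that is uniform over runs.

**Theorem 2.1.** *For each $\ell>0$ there is $\delta>0$ such that, in every run, $\Delta_k\ge\ell$ implies $\Delta_k-\Delta_{k+1}\ge\delta$. Consequently $E_k\to0$.*

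*Proof.* On the compact set $L_0\cap\{\Delta\ge\ell\}$, the norm of $g$ is bounded away from zero. Since $g$ is uniformly continuous on bounded sets, $\bar s_k$ is also bounded away from zero when $x_k$ lies in this set. Apply (1.1). □

**Theorem 2.2.** *Suppose that $f$ is $C^2$ near $x^*$ and that, for some $\nu\ge0$ and $K>0$,*

$$\Delta(x)^{1+\nu}\|\nabla^2f(x)\|\le K\|g(x)\|^2\quad\text{near }x^*. \tag{2.1}$$

*Then every run satisfies $\Delta_{k+1}\le\Delta_k-c\Delta_k^{1+\nu}$. If $\nu>0$, then $\Delta_k\le Ck^{-1/\nu}$.*

*Proof.* By Theorem 2.1 and (1.1), it suffices to prove $\|g_k\|\bar s_k\ge c\Delta_k^{1+\nu}$ for small $\Delta_k>0$. We may assume that $\|g_k\|\bar s_k\le\Delta_k/4$. On the segment from $x_k$ to $x_k+\bar s_ku_k$ we have $\|g\|\le2\|g_k\|$, and hence $\Delta_k/2\le\Delta\le3\Delta_k/2$. So (2.1) applies on this segment and yields

$$\theta\|g_k\|\le C\bar s_k\|g_k\|^2\Delta_k^{-1-\nu},$$

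as required. If $\nu>0$ and $\Delta_{k+1}>0$, it follows that

$$\Delta_{k+1}^{-\nu}-\Delta_k^{-\nu}\ge\nu\Delta_k^{-1-\nu}(\Delta_k-\Delta_{k+1})\ge\nu c.$$

Summation gives the last assertion. □

## 3. Linear convergence rate

### 3.1. A sufficient condition

**Theorem 3.1.** *Assume* (H1) *and* (H2). *For all $t>1$ and $0<\mu_1<\mu_2<1$ there is $\omega\in(0,1)$ such that every run satisfies*

$$\Delta_{k+1}\le\omega^p\Delta_k,\qquad\|x_k-x^*\|\le C\omega^{k-1}\|x_1-x^*\|.$$

*Proof.* Integrating (H2) along rays gives $f(x)=Q(x)+o(\|x\|^p)$. Euler's identity gives $\nabla Q(x)^\top x=pQ(x)>0$ for $x\neq0$. Together with (H1), these show that

$$f(x)\asymp\|x\|^p,\qquad\|g(x)\|\asymp\|x\|^{p-1}\qquad(x\in L_0). \tag{3.1}$$

Let $\chi$ be the modulus of continuity of $\nabla Q$ on the ball of radius $2$. If $\|y-x\|\le\delta\|x\|$ with $\delta\le1/2$, homogeneity gives

$$\|g(y)-g(x)\|\le(\chi(\delta)+o(1))\|x\|^{p-1}\qquad(x\to0).$$

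For a fixed small $\delta$ and all small $x\ne0$, the right side is less than $\theta\|g(x)\|$. Hence $s_k>\bar s_k\ge\delta\|x_k\|$ when $\Delta_k>0$ is small. By (1.1) and (3.1), $\Delta_k-\Delta_{k+1}\ge c\Delta_k$. Theorem 2.1 extends this inequality to all $k$, and (3.1) gives the bound on the iterates. □

### 3.2. Necessity for analytic functions

We first show that an analytic function behaves like a polynomial on short segments. Here $\operatorname{osc}$ means the maximum minus the minimum.

**Lemma 3.2.** *Assume* (H1) *and* (H3), *and let $\lambda\in(0,1)$. There is $c(\lambda)>0$ such that, for all $x$ close enough to $x^*$, all unit vectors $u$ and all small enough $S>0$, the function $\phi(s)=f(x+su)$ satisfies*

$$\operatorname{osc}_{[(1-\lambda)S,S]}\phi'\ge c(\lambda)\max_{[0,S]}|\phi'-\phi'(0)|.$$

*Proof.* Along each line through $0$, the function $f$ vanishes to a finite order, at least two. By compactness of the unit sphere there is $J$ such that $\sum_{j=2}^J|\phi^{(j)}(0)|\ge c$ for all $u$ and all small $x$. Taylor's formula gives, uniformly for $\xi\in[0,1]$,

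$$\phi'(S\xi)-\phi'(0)=\pi(\xi)+O(S^J),\qquad\pi(\xi)=\sum_{j=2}^J\frac{\phi^{(j)}(0)}{(j-1)!}(S\xi)^{j-1}.$$

The sum $|\pi|$ of the absolute values of the coefficients of $\pi$ is at least $cS^{J-1}$. So the remainder is $O(S|\pi|)$. On the polynomials of degree less than $J$ that vanish at $0$, the quantities $|\pi|$, $\max_{[0,1]}|\pi(\xi)|$ and $\operatorname{osc}_{[1-\lambda,1]}\pi$ are norms. Their equivalence proves the lemma. □

For $g_k\ne0$, let $S_k$ be the smallest $s>0$ with $f(x_k+su_k)=f_k+\mu_1sg_k^\top u_k$. It exists because $f$ is bounded below. The segment

$$I_k=\{x_k+su_k:0\le s\le S_k\}$$

lies in $\{f\le f_k\}$. In the applications of the next lemma, $Y$ projects onto the directions across a valley.

**Lemma 3.3.** *Assume* (H1) *and* (H3). *There are $\eta\in(0,1/6]$ and $\ell_0>0$ with the following property. Let $x_1,\dots,x_k$ be the beginning of a run, with $0<\Delta_k\le\ell_0$. Let $Y$ be an orthogonal projector such that*

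$$\|(I-Y)(g(x)-g_k)\|\le\eta(\|g(x)\|+\|g_k\|)\qquad(x\in I_k). \tag{3.2}$$

*Then some Goldstein step gives $s_k\le S_k$, $g_{k+1}\ne0$ and $\|Yu_{k+1}\|\ge\eta$.*

*Proof.* Write $S=S_k$, $G=\|g_k\|$, $\phi(s)=f(x_k+su_k)$ and $g[s]=g(x_k+su_k)$. Let $\sigma=-\phi'(0)$, so that $c_tG\le\sigma\le G$. Put $\kappa=1-1/t$ and $B=3/\kappa$, and require $\eta\le\kappa/6$.

The quotient $q(s)=(\phi(0)-\phi(s))/(\sigma s)$ tends to $1$ as $s\downarrow0$ and first equals $\mu_1$ at $S$. Let $S'$ be the last point of $(0,S)$ at which $q=\mu_2$. Every $s\in[S',S]$ is the length of a Goldstein step, and that step produces the direction

$$d[s]=-g[s]+\|g[s]\|u_k/t.$$

Since $\|d[s]\|\le2\|g[s]\|$, it suffices to find such an $s$ with $\|Yd[s]\|>2\eta\|g[s]\|$. Suppose instead that

$$\|Yd[s]\|\le2\eta\|g[s]\|\qquad(S'\le s\le S). \tag{3.3}$$

For these $s$, (3.3) and (3.2) give

$$\|Yg[s]\|\le(2\eta+1/t)\|g[s]\|,\qquad\|(I-Y)g[s]\|\le(1+\eta)G+\eta\|g[s]\|.$$

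Adding them, we get $(\kappa-3\eta)\|g[s]\|\le(1+\eta)G$, so $\|g[s]\|\le BG$. Therefore

$$\sigma\big((\mu_2-\mu_1)S-\mu_2(S-S')\big)=\phi(S)-\phi(S')\le BG(S-S').$$

Thus $S-S'\ge\lambda S$, where $\lambda=c_t(\mu_2-\mu_1)/(B+1)$.

By the mean value theorem, $\max_{[0,S]}|\phi'-\phi'(0)|\ge(1-\mu_1)\sigma$. If $\ell_0$ is small, Lemma 3.2 provides $s',s''\in[S',S]$ such that $e=g[s']-g[s'']$ satisfies

$$\|e\|\ge c_1G,\qquad c_1=c(\lambda)(1-\mu_1)c_t.$$

The constant $c_1$ does not depend on $\eta$. On the other hand, (3.3) and (3.2), applied at $s'$ and $s''$, give

$$\|Ye\|\le\|e\|/t+4\eta BG,\qquad\|(I-Y)e\|\le2\eta(B+1)G.$$

Hence $\kappa\|e\|\le(6B+2)\eta G$. This is a contradiction once $\eta<\kappa c_1/(6B+2)$. □

To locate a valley we use globally subanalytic sets, which we call *definable*. We need the following standard facts [21].

(D1) The graph of an analytic function, restricted to a closed ball inside its domain, is definable, and so are rational powers. Definability is preserved by algebraic operations and first-order definitions, including infima, suprema and lower limits.

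(D2) As $r\downarrow0$, a real definable function of $r$ is either eventually zero or asymptotic to $ar^\gamma$, with $a\ne0$ and $\gamma$ rational.

(D3) Definable bijections preserve dimension. If $M$ is definable of dimension $j$ and $h:M\to R$ is definable, then, outside a definable subset of smaller dimension, $M$ is locally a $j$-dimensional $C^1$ submanifold on which $h$ is $C^1$.

We also use the existence of Thom stratifications.

**Lemma 3.4** ([22]). *Let $\varphi:R^N\to R$ be continuous and definable, and let finitely many definable subsets of $R^N$ be given. There is a finite partition of $R^N$ into definable $C^1$ submanifolds, called strata, such that:*

(1) *each given set is a union of strata, and $\varphi$ is $C^1$ of constant rank on each stratum;*

(2) *if points $\xi_i$ of a stratum $\Sigma'$ converge to a point $\xi$ of a stratum $\Sigma$, and $\ker d(\varphi|_{\Sigma'})(\xi_i)$ converges to a subspace $T'$, then $T'\supset\ker d(\varphi|_\Sigma)(\xi)$.*

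**Theorem 3.5.** *Assume* (H1) *and* (H3). *Let $Q$ be the first nonzero homogeneous term in the Taylor series of $\Delta$ at $x^*$. For any fixed $t>1$ and $0<\mu_1<\mu_2<1$, the following are equivalent:*

(a) *$\limsup_{k\to\infty}E_k^{1/k}<1$;*

(b) *$Q(v)>0$ for all $v\ne0$;*

(c) *$\Delta\|\nabla^2f\|\le K\|g\|^2$ near $x^*$, for some $K$.*

*If they fail, there is $\gamma>0$ such that $E_k\ge ck^{-1/\gamma}$ for all large $k$.*

*Proof.* Let $p=\deg Q$. By (D2),

$$\min_{\|x\|=r}f(x)\sim m_0r^P\qquad(r\downarrow0)$$

for some $m_0>0$ and rational $P\ge p$. In particular, $f(x)\ge c\|x\|^P$ on $L_0$.

If (b) holds, then (H2) and hence (3.1) hold. Since $\|\nabla^2f(x)\|=O(\|x\|^{p-2})$, we obtain (c). Theorem 2.2 with $\nu=0$ shows that (c) implies (a). It remains to prove the lower bound when (b) fails. In that case $Q\ge0$ vanishes at a unit vector, so $P>p$.

*Step 1: the limiting valley.* Define

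$$F_r(w)=\frac{f(rw)}{m_0r^P},\qquad h(w)=\liminf_{r\downarrow0,\ w'\to w}F_r(w'),\qquad M=\{w\ne0:h(w)<2\}.$$

Then $h(w)\ge\|w\|^P$, and $h(\lambda w)=\lambda^Ph(w)$ for $\lambda>0$. Taking a limit of normalized minimizers of $f$ on small spheres, we find a unit vector at which $h=1$. Also $h(w)=\infty$ if $Q(w)>0$. Thus $M$ is a nonempty definable subset of $\{Q=0,\ \|w\|<2\}$, and $j=\dim M<n$.

For a small $r_0>0$, apply Lemma 3.4 to the first coordinate function on $R^{n+2}$ and to the sets

$$\Gamma=\{(r,w,F_r(w)):0<r<r_0,\ \|w\|<3\},\qquad\Gamma_0=\{(0,w,h(w)):w\in M\}.$$

By (D3), some $j$-dimensional stratum $\Sigma\subset\Gamma_0$ contains a point $\xi_0=(0,w_0,h(w_0))$ such that, near $w_0$, the set $M$ is a $j$-dimensional $C^1$ submanifold and $h|_M$ is $C^1$. Let $T$ be the tangent space of $M$ at $w_0$, and let $b\in T$ be the gradient of $h|_M$ there. Let $Z$ be the orthogonal projector onto $T$, and $Y=I-Z$. Homogeneity gives $w_0\in T$ and $b^\top w_0=Ph(w_0)>0$, so $b\ne0$.

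The tangent space of $\Sigma$ at $\xi_0$ is $\{(0,v,b^\top v):v\in T\}$. At a point of a stratum inside $\Gamma$, every tangent vector with first coordinate zero is orthogonal to

$$\frac{(0,\nabla F_r(w),-1)}{\sqrt{1+\|\nabla F_r(w)\|^2}}.$$

Passing to subsequences and using Lemma 3.4(2), we see that every limit of these vectors at $\xi_0$ is orthogonal to the tangent space of $\Sigma$. Hence

$$\|Z\nabla F_r(w)-b\|=o(1+\|\nabla F_r(w)\|)\quad\text{as }(r,w,F_r(w))\to\xi_0.$$

Because $b\ne0$, this forces $\|\nabla F_r(w)\|$ to stay away from zero. The right side is therefore $o(\|\nabla F_r(w)\|)$.

Choose a small $\epsilon>0$ with $h(w_0)+\epsilon<2$, and then a small $\varrho\in(0,\|w_0\|/4)$. Put

$$W_r=\{w:\|w-w_0\|\le\varrho,\ F_r(w)\le h(w_0)+\epsilon\}.$$

By the definition of $h$, we have $F_r\ge h(w_0)-\epsilon$ on $W_r$ when $\varrho$ and $r$ are small. With $\eta$ from Lemma 3.3, we can thus arrange that

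$$\|Z\nabla F_r(w)-b\|\le\eta\|\nabla F_r(w)\|\qquad(w\in W_r) \tag{3.4}$$

for all small $r$. We also take $\varrho$ so small that $\|Y(v-v')\|\le\frac\eta2\|v-v'\|$ for all $v,v'\in M$ within $2\varrho$ of $w_0$.

*Step 2: chords across the valley are short.* As $r\downarrow0$, every limit of points of $W_r$ belongs to $M$. By (D2), there is $\gamma>0$ such that $\operatorname{dist}(w,M)<r^\gamma$ for all $w\in W_r$ and small $r$. Hence

$$\|Y(w-w')\|\le2r^\gamma+\tfrac\eta2(\|w-w'\|+2r^\gamma)\qquad(w,w'\in W_r).$$

With $\Lambda=5r^\gamma/\eta$, it follows that

$$w,w'\in W_r,\quad\|Y(w-w')\|\ge\eta\|w-w'\|\quad\Longrightarrow\quad\|w-w'\|\le\Lambda. \tag{3.5}$$

*Step 3: the starting point.* The definable function

$$r\mapsto\min_{\|w-w_0\|\le\varrho}\big(\|w-w_0\|+|F_r(w)-h(w_0)|\big)$$

has lower limit zero at $0$, so by (D2) it tends to zero. Thus there are points $v_r\to w_0$ with $F_r(v_r)\to h(w_0)$.

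Move from $v_r$ along a unit vector orthogonal to $T$, which exists since $j<n$. By (3.5), for small $r$ we reach the level $F_r=h(w_0)+\epsilon$ within distance $\Lambda$. The mean value theorem gives a point $w_1\in W_r$ on this segment with $\|\nabla F_r(w_1)\|\ge\epsilon/(2\Lambda)$. Start at $x_1=rw_1$. For small $r$ we have $x_1\in L_0$, $0<\Delta_1\le\ell_0$ and $\|w_1-w_0\|\le\varrho/4$. Moreover, (3.4) gives $\|Zu_1\|\le1/2$, so $\|Yu_1\|\ge\eta$.

*Step 4: the slow run.* Let $k\le\varrho/(4\Lambda)$, and suppose that

$$w_k:=x_k/r\in W_r,\qquad\|w_k-w_1\|\le(k-1)\Lambda,\qquad\|Yu_k\|\ge\eta. \tag{3.6}$$

On the segment $I_k/r$ we have $F_r\le F_r(w_k)$. Its part in the ball $\|w-w_0\|\le\varrho$ therefore lies in $W_r$, and has length at most $\Lambda$ by (3.5). Since $\|w_k-w_0\|+\Lambda\le\varrho/2$, this part is the whole segment.

Now (3.4) implies (3.2), and Lemma 3.3 supplies a step for which (3.6) holds at $k+1$. We obtain a run with $\|x_k\|\ge r\|w_0\|/2$ for all $k\le\eta\varrho r^{-\gamma}/20$. For a given large $k$, the choice $r=(\eta\varrho/(20k))^{1/\gamma}$ gives $E_k\ge ck^{-1/\gamma}$. □

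### 3.3. Explicit rates for convex functions

The slow run just constructed depends on $k$. For convex functions one run works for all $k$.

Assume (H1) and (H3), and let $f$ be convex. For $v\ne0$, let $\operatorname{ord}(v)<\infty$ be the order of vanishing of $s\mapsto\Delta(x^*+sv)$ at $0$. The sets

$$V_j=\{0\}\cup\{v\neq0:\operatorname{ord}(v)\ge j\}$$

are subspaces, because $\Delta(x^*+s(v+v'))\le\frac12\Delta(x^*+2sv)+\frac12\Delta(x^*+2sv')$. They decrease to $\{0\}$, so only finitely many orders occur. Let $p$ be the smallest and $P$ the largest. Then $p=\deg Q$, and $Q$ is positive definite exactly when $p=P$.

Let $U_j=V_j\cap V_{j+1}^\perp$, and let $D_\ell$ be the linear map that multiplies each $U_j$ by $\ell^{1/j}$. The following normal form is due to Schulz [23]. We include a proof.

**Lemma 3.6.** *As $\ell\downarrow0$, the functions $\Phi_\ell(w)=\Delta(x^*+D_\ell w)/\ell$ converge in $C^2$ on bounded sets to a convex polynomial $\Phi$. It satisfies $\Phi(D_\ell w)=\ell\Phi(w)$, and $\Phi(w)>0$ for $w\ne0$.*

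*Proof.* Take an orthonormal basis with $e_i\in U_{a_i}$ and $p=a_1\le\dots\le a_n=P$. Convexity gives

$$0\le\Phi_\ell(w)\le\frac1n\sum_i\Phi_\ell(nw_ie_i),$$

so $\Phi_\ell$ is bounded on bounded sets as $\ell\downarrow0$. Taylor's formula of degree $P$ gives

$$\Phi_\ell(w)=\sum_{|m|\le P}c_m\ell^{\langle m\rangle-1}w^m+O(\ell^{1/P}),\qquad\langle m\rangle=\sum_i\frac{m_i}{a_i},$$

where the remainder is measured in $C^2$ on bounded sets. Boundedness forces $c_m=0$ when $\langle m\rangle<1$. Hence $\Phi_\ell\to\Phi=\sum_{\langle m\rangle=1}c_mw^m$.

The zero set of $\Phi$ is convex and contains $0$. A polynomial vanishing on a segment vanishes on its line, so this set is a subspace. It is invariant under $D_{1/2}$. If it were nontrivial, it would contain an eigenvector $v$ of $D_{1/2}$, lying in some $U_j$. But then $\Phi(v)=\lim_{s\downarrow0}f(sv)/s^j>0$. □

When $p<P$, let $P'$ be the largest order below $P$. Let $Z$ and $Y_1$ be the orthogonal projectors onto $U_P$ and $U_p$, and put $Y=I-Z$. We consider the nondegeneracy condition

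(N): $v^\top\nabla^2\Phi(w)v>0$ whenever $0\ne v\in U_p$ and $Zw\ne0$.

It holds automatically if $p=2$, that is, if $\nabla^2f(x^*)\ne0$. Indeed, a monomial of $\Phi$ with two factors from $U_2$ has no other factor, so $v^\top\nabla^2\Phi(w)v=2\Phi(v)$ for $v\in U_2$.

**Theorem 3.7.** *Assume* (H1) *and* (H3). *Let $f$ be convex, with $p<P$.*

(i) *$E_k\le Ck^{-p/(2(P-p))}$.*

(ii) *There is an open subset of $L_0$, with $x^*$ in its closure, from each point of which some run satisfies*

$$\|x_k-x^*\|\ge ck^{-(P'-1)/(P-P')}\qquad(k\ge1).$$

*Here $c$ may depend on the starting point.*

(iii) *Under* (N), *the exponent $(P'-1)/(P-P')$ in* (ii) *can be replaced by $p/(2(P-p))$. Hence $E_k\asymp k^{-p/(2(P-p))}$.*

*Proof.* By Lemma 3.6 and convexity, the sets $\{\Phi_\ell\le1\}$ lie in a fixed ball for small $\ell$. If $f(x)\le\ell$ and $w=D_\ell^{-1}x$, we therefore have

$$\|x\|\le C\ell^{1/P},\quad\|Yx\|\le C\ell^{1/P'},\quad\|Y_1x\|\le C\ell^{1/p},\quad\|Zg(x)\|\le C\ell^{1-1/P}. \tag{3.7}$$

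Since $\ell^{1/p}D_\ell^{-1}\to Y_1$, we also have, uniformly in such $x$,

$$\ell^{2/p-1}\nabla^2f(x)=Y_1\nabla^2\Phi(w)Y_1+o(1). \tag{3.8}$$

If $f(x)=\ell$, convexity gives $\ell\le g(x)^\top x$, and so

$$\|g(x)\|\ge c\ell^{1-1/P}. \tag{3.9}$$

Thus (2.1) holds with $\nu=2/p-2/P$. Theorem 2.2 and (3.7) prove (i). We turn to the lower bounds.

*Step 1: starting points.* Perturbing $e_1$, choose $\hat w$ with $Z\hat w\ne0$ and $Y_1\nabla\Phi(\hat w)\ne0$. Along $x=D_\ell\hat w$, as $\ell\downarrow0$, the ratio $\|Zx\|/f(x)^{1/P}$ has a positive limit and $\|Y_1g(x)\|/\|g(x)\|\to1$. So, for small $\epsilon>0$, the inequalities

$$\|Zx_1\|>\epsilon f(x_1)^{1/P},\qquad\|Y_1g(x_1)\|>\eta\|g(x_1)\|$$

define an open set with $0$ in its closure. We start in this set, with $f(x_1)$ small enough for all the estimates below. Write $\ell=f_k$ for the current value.

*Step 2: an invariant region.* We claim that the inequality

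$$\|Zx_k\|\ge\epsilon f_k^{1/P} \tag{3.10}$$

is preserved by every Goldstein step with $s_k\le C\ell^{1/P'}$. This is immediate if $\|Zx_k\|\ge2\epsilon\ell^{1/P}$, since $s_k\le\epsilon\ell^{1/P}$ for small $\ell$. Otherwise (3.7) gives

$$\ell\le g_k^\top x_k\le C\ell^{1/P'}\|g_k\|+C\epsilon\ell,$$

with $C$ independent of $\epsilon$. We fix $\epsilon$ so small that this implies $\|g_k\|\ge c\ell^{1-1/P'}$. By concavity and (1.1),

$$f_k^{1/P}-f_{k+1}^{1/P}\ge\frac1P\ell^{1/P-1}(f_k-f_{k+1})\ge c\ell^{1/P-1/P'}s_k\ge\frac{s_k}\epsilon$$

for small $\ell$. As $\|Zx_{k+1}\|\ge\|Zx_k\|-s_k$, the claim follows.

*Step 3: the run for* (ii). Suppose that $\|Yu_k\|\ge\eta$, as is the case for $k=1$. Since $I_k\subset\{f\le\ell\}$, (3.7) gives $S_k\le C\ell^{1/P'}$.

We show that (3.2) holds once $\ell$ is small. If not, there are numbers $\ell\to0$ and points $x,x'$ with $f(x')\le f(x)=\ell$, $\|x'-x\|\le C\ell^{1/P'}$ and

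$$\|Z(g(x')-g(x))\|>\eta(\|g(x')\|+\|g(x)\|). \tag{3.11}$$

Along a subsequence, $D_\ell^{-1}x\to w$ and $D_\ell^{-1}x'\to w'$, with $Zw=Zw'$. By (3.7) and (3.11), both gradients are $O(\ell^{1-1/P})$. Since $\nabla\Phi_\ell(D_\ell^{-1}x)=\ell^{-1}D_\ell g(x)$, it follows that $Y\nabla\Phi(w)=Y\nabla\Phi(w')=0$. Hence

$$(\nabla\Phi(w')-\nabla\Phi(w))^\top(w'-w)=0.$$

By convexity, $\Phi(w')=\Phi(w)+\nabla\Phi(w)^\top(w'-w)$. So $w'$ minimizes $v\mapsto\Phi(v)-\nabla\Phi(w)^\top v$, and $\nabla\Phi(w')=\nabla\Phi(w)$. The left side of (3.11) is therefore $o(\ell^{1-1/P})$, which contradicts (3.9).

Lemma 3.3 and Step 2 now give a nonterminating run satisfying $\|Yu_k\|\ge\eta$ and (3.10) for all $k$. Put

$$\psi(s)=f(x_k+su_k)-f_k-sg_k^\top u_k.$$

This function is nonnegative and nondecreasing for $s\ge0$, and $\psi(s)\le\|g_k\|s$ on $[0,S_k]$. The unit vectors with $\|Yu\|\ge\eta$ form a compact set and have order at most $P'$. Hence $\sum_{i=2}^{P'}|\psi^{(i)}(0)|\ge c$. Taylor's formula and equivalence of norms, as in Lemma 3.2, give $\psi(s_k)=\max_{[0,s_k]}\psi\ge cs_k^{P'}$. By (1.1),

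$$f_k-f_{k+1}\ge cs_k^{P'}. \tag{3.12}$$

*Step 4: the run for* (iii). Assume (N), and suppose that $\|Y_1u_k\|\ge\eta$ and (3.10) hold, as they do for $k=1$. By (3.7), $S_k\le C\ell^{1/p}\le C\ell^{1/P'}$. So $D_\ell^{-1}I_k$ lies in a fixed compact subset of $\{\|Zw\|\ge\epsilon/2\}$. From (N) and (3.8) we get $\psi''\ge c\ell^{1-2/p}$ on $[0,S_k]$, whence

$$c\ell^{1-2/p}s^2\le\psi(s)\le\|g_k\|s\qquad(0\le s\le S_k). \tag{3.13}$$

In particular, $S_k\le C\ell^{2/p-1}\|g_k\|$. By (3.8), $\|(I-Y_1)\nabla^2f\|=o(\ell^{1-2/p})$ on $I_k$. Integration along $I_k$ proves (3.2) for the projector $Y_1$.

Lemma 3.3 and Step 2 give a nonterminating run satisfying $\|Y_1u_k\|\ge\eta$ and (3.10) for all $k$. By (3.13) and (1.1),

$$f_k-f_{k+1}\ge cf_k^{1-2/p}s_k^2. \tag{3.14}$$

*Step 5: the rates.* Both (3.12) and (3.14) have the form $f_k-f_{k+1}\ge cf_k^{1-j/a}s_k^j$, with $(j,a)=(P',P')$ and $(j,a)=(2,p)$ respectively. Let

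$$\rho_k=\|Zx_k\|-\tfrac\epsilon2f_k^{1/P}.$$

By (3.10), $0<\frac\epsilon2f_k^{1/P}\le\rho_k\le\|x_k\|$. For $A>0$ and $s\ge0$ we have $s-As^j\le A^{-1/(j-1)}$. Using this and concavity as in Step 2, we obtain

$$\rho_k-\rho_{k+1}\le s_k-cf_k^{1/P-j/a}s_k^j\le Cf_k^{(j/a-1/P)/(j-1)}\le C\rho_k^{1+\delta},\qquad\delta=\frac{j(P-a)}{a(j-1)}.$$

Since $\rho_k\to0$, we have $\rho_{k+1}^{-\delta}\le\rho_k^{-\delta}+C$ for large $k$. Thus $\|x_k\|\ge\rho_k\ge ck^{-1/\delta}$. The two values of $1/\delta$ are $(P'-1)/(P-P')$ and $p/(2(P-p))$. □

For convex functions that are analytic everywhere, (H1) can be dropped.

**Corollary 3.8.** *Let $f$ be nonconstant, convex and real analytic on $R^n$, with a nonempty set $X^*$ of minimizers. Every run, from every starting point, converges R-linearly to a minimizer if and only if there is $p$ such that*

$$f(x)-\min f\asymp\operatorname{dist}(x,X^*)^p$$

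*whenever this distance is small.*

*Proof.* The set $X^*$ is convex, and by analyticity it contains the line through any two of its points. So it is an affine subspace. A finite convex function that is constant on a line is constant on every parallel line. Hence $f$ is invariant under translations along $X^*$, and each run stays in one slice orthogonal to $X^*$.

On this slice $f$ has a unique minimizer, so (H1) holds there for every $f_0>\min f$. The growth condition says exactly that $Q$ is positive definite on the slice. Apply Theorems 3.1 and 3.7(ii). □

## 4. Examples

The rates in this section are consequences of the theorems, not numerical measurements.

**Problem 4.1.** Let $f(x)=\|Ax-b\|_p^p$, where $1<p<\infty$, $A$ has full column rank and $Ax=b$ is consistent. Then (H2) holds with $Q(v)=\|Av\|_p^p$, and all runs converge linearly. For $p<2$ the gradient is not Lipschitz near $x^*$, and for $p>2$ the PL inequality fails.

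**Problem 4.2.** The nonconvex functions $y^4-y^2z^2+z^4$ and $(y-z^2)^2+z^4$ both satisfy (H1) and (H3). By Theorem 3.5, $E_k$ decays linearly for the first. For the second $Q=y^2$, so $E_k$ is bounded below by a power of $1/k$.

**Problem 4.3.** Let $f=y^p+z^P$ with even $2\le p<P$. Near the origin, $\|\nabla^2f\|\le C\|g\|^{(p-2)/(p-1)}$. With (3.9), this gives (2.1) for $\nu=(P-p)/(P(p-1))$. Theorems 2.2 and 3.7(ii) yield

$$E_k\asymp k^{-(p-1)/(P-p)}.$$

So the exponent in Theorem 3.7(ii) is attained.

**Problem 4.4.** Let $f=(y^2+z^{2i})^{p/2}$ with even $p\ge2$ and an integer $i\ge2$. This function is convex, with $P=ip$ and $\Phi=f$. Condition (N) holds because $f_{yy}>0$ for $z\ne0$. So the exponent in Theorem 3.7(i) is attained as well.

Table 1. Order of $E_k$ for four convex functions

| $f$ | Łojasiewicz bound | True behavior |
|---|---|---|
| $y^8+z^8$ | $O(k^{-1/6})$ | linear |
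| $y^4+z^8$ | $O(k^{-1/6})$ | $\asymp k^{-3/4}$ |
| $(y^2+z^4)^2$ | $O(k^{-1/6})$ | $\asymp k^{-1/2}$ |
| $y^2+z^8$ | $O(k^{-1/6})$ | $\asymp k^{-1/6}$ |

The second and third functions differ by at most a factor of two, yet their rates differ. Growth bounds alone therefore cannot determine the sublinear exponent.

## 5. Conclusions

The linear convergence theorem of Sun and Liu remains true when uniform convexity is replaced by (H1) and (H2), with no restriction $\mu_1<1/2$. Under (H1), for functions analytic near the minimizer, positive definiteness of the leading Taylor term is exactly the condition for a worst-case linear rate. For convex analytic functions it is exactly the condition under which every run converges R-linearly.

The lower bounds concern suitably chosen admissible steps and do not say that every implementation of the line search is slow. We have not determined the exact sublinear exponent for every analytic function, nor whether a single slow run always exists in the nonconvex case.
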